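# A Subquadratic Bundle Method for Accuracies Below the Error of Approximate Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a finite convex function on $\mathbb R^n$ with an oracle that returns the exact value and an arbitrary $\varepsilon$-subgradient, where $\varepsilon$ is unknown. Inexact bundle methods guarantee accuracy $\varepsilon$. Derivative-free methods go further, but at high accuracy they need a nearly quadratic number of calls. We give a randomized method that, with high probability, comes within $\varepsilon/n^{c}$ of the minimum over any fixed ball after $n^{2-c}$ calls, up to logarithmic factors. The radius, the local Lipschitz constant and $\varepsilon$ enter the number of calls only through these logarithms. The function values also converge to the exact infimum. The absolute constant $c>0$ is very small, and only oracle calls are counted.

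**Keywords:** approximate subgradient, bundle method, convex programming, oracle complexity, randomized algorithm

## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{over } x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, and we write $\bar f=\inf f$. One oracle call at $y$ returns $f(y)$ and a vector $g(y)$ with

$$f(x)\ge f(y)+g(y)\cdot(x-y)-\varepsilon\quad\text{for all }x\in\mathbb R^n. \tag{2}$$

The error $\varepsilon$ is neither known nor controllable. The choice of $g(y)$ may depend on the whole past.

Hintermüller [8, Theorem 2] gave a proximal bundle method for this oracle whose function values satisfy

$$\lim_{k\to\infty}f^k\le\bar f+\varepsilon. \tag{3}$$

Later work admitted inexact values [10], unified the convergence theory [4], and obtained rates for gradient methods [5]. The oracle error remains as an additive term in all these results. For an $M$-Lipschitz function on a ball of radius $R$, Obozov and Gasnikov [19, Proposition G.2] reach accuracy $\varepsilon+\delta$ in $O(1+n\log(1+M^2R^2/(n\delta^2)))$ calls.

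To go below $\varepsilon$, one can discard the subgradients. Accuracy $\delta$ then costs $O(n^2\log(n+1)\log(MR/\delta))$ values by Protasov's method [20] (see also [12]), or $O(nM^2R^2/\delta^2)$ values by [21]. Kerger [9] and Zhang et al. [23] recently showed that values alone cannot do much better. For $\delta\le MR/(C\sqrt n)$, with $C$ an absolute constant, even randomized methods need order $n^2/\log n$ of them [23]. We know of no published bound for oracle (2) that is subquadratic in $n$ and polylogarithmic in $MR/\varepsilon$, even for accuracy $\varepsilon/2$.

We prove such a bound. Let $f^k$ be the best value after $k$ calls, and suppose for the moment that $\varepsilon>0$ and that (1) has a solution. Theorem 2 gives, with high probability,

$$f^k\le\bar f+\varepsilon\,n^{-c}\qquad\text{for }k\ge n^{2-c}\cdot(\text{logarithmic factors}),$$

where $c>0$ is an absolute constant. The method needs only a starting point. It also satisfies $f^k\to\bar f$ for every convex $f$, which contains (3). That last property comes from a derivative-free safeguard; the new result is the subquadratic bound. The exponent $c$ is tiny, and internal computations are assumed exact and are not charged.

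The method forms aggregate cuts from *exact* subgradients, which it observes only through random directional derivatives [17]. Approximate subgradients first remove most of the estimation noise and then neutralize the rest. We use exponential reweighting of log-concave measures [3], differences at random points [12], Gilbert's iteration [7], halving by discrepancy [1, 14], and the fact that random search pays for the trace of the Hessian [22]. A coarse Gaussian description of a level set, as in Lemma 2, is also used in [18] for noisy function values.

Section 2 introduces the localization scheme, and Section 3 contains the geometric estimates. Section 4 treats the inner iteration. Section 5 gives the overall algorithm and the main theorem.

## 2. Localization by approximate cuts

Throughout, $C$ denotes absolute constants, $G$ is a standard Gaussian vector, and $\|u\|_\Sigma^2=u^T\Sigma u$. We put

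$$\omega=\lceil 2n^c\rceil,\qquad \delta=1/\omega .$$

The letter $P$ denotes a power of $\omega$ whose exponent is absolute, does not depend on $c$, and may change from line to line. We fix $c$ so small that each of the finitely many such powers is at most $n^{1/100}$ for large $n$. Until the proof of Theorem 1, $n$ exceeds a sufficiently large absolute constant.

An event is *almost certain* if its conditional probability given the past is at least $1-n^{-30}$. A failure probability $e^{-\omega/C}$ is small enough for this.

A random vector is isotropic if it has mean zero and identity covariance. We use the following known facts.

- **(F1)** An isotropic log-concave variable $X$ on $\mathbb R$ has density at most $1$. It satisfies $\Pr(X\ge0)\ge1/e$, and $\log Ee^{uX}\le Cu^2$ for $|u|\le1/C$ [13].
- **(F2)** If $X$ is isotropic and log-concave on $\mathbb R^n$ and $N\ge0$ is sublinear, then $EN(X)$ and $EN(G)$ agree within a factor $C\log n$ [6], [2, Theorem 1.5].
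- **(F3)** If the uniform law on a convex body $Q$ is isotropic, then $Q$ lies between the centered balls of radii $1$ and $n+1$, and $E\max_{y\in Q}G\cdot y\le Cn\log^2n$ [16], [2, (11) and (14)].
- **(F4)** An isotropic log-concave density on $\mathbb R^d$ is at most $C^d$ [11].
- **(F5)** Vectors of norm at most $1/5$ have a signed sum in any given closed convex set of Gaussian measure at least $1/2$ [1].

**Normalization.** In Sections 2–4 we are given $\Delta>0$, $R$ and $M$ such that $\Delta\ge\varepsilon$, $MR\ge10\Delta$, and $f$ is $M$-Lipschitz on the ball of radius $2R$ about the starting point $x^1$. Put $f_R=\min\{f(x):\|x-x^1\|\le R\}$. Translate and scale so that $x^1=0$ and $\Delta=1$. For now assume

$$\log(nMR)\le\sqrt\omega. \tag{4}$$

The center of gravity method on the ball of radius $R$ finds $x_0$ with $f(x_0)\le f_R+2$ in $O(n\log(MR))$ calls. Indeed, as long as all observed values are larger, its cuts retain a homothetic copy of that ball with ratio $1/(2MR)$. We now replace $f$ by

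$$\max\{f(x)-f(x_0)+3,\ 1,\ 1+M(\|x\|-R)\}.$$

Choosing an active term gives an oracle (2) with error $1$ for the new function. Its minimum lies in $[1,3]$. At any point within $\delta$ of that minimum, the old function is at most $f_R+\delta$.

Let $x^*$ minimize the new $f$, and set

$$K=\{f\le5\},\qquad K^+=\{f\le6\},\qquad w(u)=\max_{x,y\in K^+}u\cdot(x-y).$$

The set $K$ contains the ball of radius $1/M$ about $x^*$. The set $K^+$ lies in the ball of radius $2R$, and $K^+\subset x^*+2(K-x^*)$. By (2),

$$g(y)\cdot(x-y)<0\quad\text{for }x\in K\text{ if }f(y)>6,\ \text{ and for }x\in K^+\text{ if }f(y)>7. \tag{5}$$

We write $x_K$ and $\Sigma_K$ for the mean and covariance of the uniform law on $K$.

**Localizers.** A localizer is a log-concave probability density $\mu$ with bounded support. Its mean and covariance are denoted by $z$ and $\Sigma$, and

$$\Lambda(\theta)=\log\int e^{\theta\cdot(x-z)}\,d\mu(x).$$

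Progress is measured by the relative entropy $D=\mathrm{KL}(\nu\|\mu)\ge0$, where $\nu$ is a fixed law on $K$ with mean $x_\nu$. There are two updates.

A *cut* at $y\notin K^+$ is allowed when $g(y)\cdot(y-z)\le\|g(y)\|_\Sigma/10$. This holds in particular when $\|y-z\|_{\Sigma^{-1}}\le1/10$. The cut conditions $\mu$ on the halfspace in (5). By (F1) it removes mass at least $1/e-1/10$, so it lowers $D$ by at least $1/4$.

A *tilt* by $\theta$ multiplies $\mu$ by $e^{-\theta\cdot x}$ and renormalizes. It changes $D$ by

$$\theta\cdot(x_\nu-z)+\Lambda(-\theta). \tag{6}$$

The entropy inequality $\theta\cdot(x_\nu-z)\le D+\Lambda(\theta)$ and (F1) also give

$$\|x_\nu-z\|_{\Sigma^{-1}}\le C(1+D). \tag{7}$$

We say that $(y,\Gamma)$ *fits* if $y+\Gamma^{1/2}G\in K^+$ with probability at least $3/4$. In that case $\Gamma^{-1/2}(K^+-y)$ contains the ball of radius $1/2$, since otherwise it would lie in a halfspace of smaller Gaussian measure. Its gauge is therefore $2$-Lipschitz, and Gaussian concentration gives

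$$\Pr\big(\Gamma^{1/2}G\notin(1+2u)(K^+-y)\big)\le e^{-u^2/2}\qquad(u\ge0). \tag{8}$$

A localizer is *settled* if $(z,\Sigma/(400n))$ fits. To settle it, query $z$ and $\omega$ points $z+\Sigma^{1/2}G/(20\sqrt n)$, with $G$ conditioned on $\|G\|\le2\sqrt n$. If one of these points is outside $K^+$, cut there and repeat. Each cut costs $O(\omega)$ calls. At termination $z\in K^+$, and it is almost certain that a given test does not accept an unsettled localizer.

## 3. Geometric estimates

Fact (F1) bounds $\Lambda$ quadratically only for short vectors. We need such a bound for certain long vectors too. The covering estimate in the next proof belongs to the circle of dual Sudakov problems studied in [15].

**Lemma 1.** *For every isotropic localizer $\mu$ there is a norm $N_\mu$ with $EN_\mu(G)\le\omega$ such that $\Lambda(r)\le\omega\|r\|^2$ whenever $N_\mu(r)\le1$.*

**Proof:** Let $I=\Lambda^*$ and $Z_p=\{I\le p\}$ for $p\ge1$. Each $y\in Z_p$ is the mean of a tilt $\pi$ of $\mu$ with $\mathrm{KL}(\pi\|\mu)=I(y)$. Let $S$ be the span of the eigenvectors of $\operatorname{Cov}\pi$ whose eigenvalues $\lambda_1,\dots,\lambda_d$ exceed a large constant $C_0$. Write $\pi_S$ and $\mu_S=e^{-U}$ for the marginals on $S$, and $H$ for differential entropy.

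By (F4), $H(\pi_S)\ge\frac12\sum\log\lambda_i-Cd$. Comparing $U(x)$ with the value of $U$ midway between $x$ and a minimizer gives $\int e^{-U/2}\le2^de^{\min U/2}$. This is at most $e^{Cd}$, because $\min U\le H(\mu_S)\le Cd$. Hence $H(\pi_S)-\frac12E_{\pi_S}U\le Cd$, and

$$p\ge\mathrm{KL}(\pi_S\|\mu_S)=E_{\pi_S}U-H(\pi_S)\ge\tfrac12\sum\log\lambda_i-Cd.$$

For large $C_0$ this yields $\sum\log\lambda_i\le4p$.

Let $X\sim\pi$ and $Y=y+\Pi_S(X-y+G)$, where $\Pi_S$ is the orthogonal projection. Then $EY=y$, and the mutual information of $X$ and $Y$ is at most $\frac12\sum\log(1+\lambda_i)\le4p$. The vector $X-Y$ is centered and log-concave, with covariance at most $C_0$ times the identity.

For a seminorm $N$, the function $\phi(v)=-\log\int e^{-N(x-v)}d\mu(x)$ is convex by Prékopa's theorem. Apply Jensen's inequality, the entropy inequality for the law of $X$ given $Y$, and (F2):

$$\phi(y)\le E\phi(Y)\le EN(X-Y)+5p\le C\log n\cdot EN(G)+5p. \tag{9}$$

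Suppose that $Z_p$ contains $m=\lceil2e^{7p}\rceil$ points at mutual distance at least $\rho$. Take $N(x)=(2\log m/\rho)\max|u\cdot x|$, with $u$ ranging over their normalized differences. For each $x$, at most one of the points $y$ has $N(x-y)<\log m$. Thus $\sum_y e^{-\phi(y)}\le2$, and some $y$ has $\phi(y)\ge7p$. Since $EN(G)\le Cp^{3/2}/\rho$, inequality (9) forces $\rho\le C\sqrt p\log n$. Therefore $Z_p$ has a net $\mathcal N_p\subset Z_p$ of radius $C\sqrt p\log n$ and size at most $e^{Cp}$.

Let $p$ range over $1,2,4,\dots,\bar p$, where $n\le\bar p<2n$. For a large constant $C_1$ define

$$N_\mu(r)=C_1\Big(\max_p\max_{y\in\mathcal N_p}\frac{|r\cdot y|}{p}+\frac{\log n}{\sqrt n}\|r\|\Big).$$

Convexity gives $Z_{2p}\subset2Z_p$. So each point of $\mathcal N_{2p}/(2p)$ is within $C\log n/\sqrt p$ of $\mathcal N_p/p$. Each level thus adds at most $C\log n$ to the expected Gaussian maximum. By (F1), $\|y\|\le C\sqrt{I(y)}$ on $Z_1$. It follows that $EN_\mu(G)\le C\log^2n$.

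Finally let $N_\mu(r)\le1$. If $1\le I(y)\le\bar p$, use a net with $I(y)\le p\le2I(y)$ to get

$$r\cdot y\le \tfrac12I(y)+C\log n\sqrt{I(y)}\,\|r\|.$$

This also holds on $Z_1$. If $I(y)>\bar p$, approximate $\bar py/I(y)\in Z_{\bar p}$ by the last net to get $r\cdot y\le I(y)$. Hence $\Lambda(r)=\sup_y(r\cdot y-I(y))\le C\log^2n\,\|r\|^2$. □

Every norm is at most $C$ times its Gaussian mean on the unit sphere, so $N_\mu(r)\le C\omega\|r\|$.

Next we compute a Gaussian that fits and is nearly as wide as $K$ in most directions. Here $\|\cdot\|_*$ is the sum of the singular values.

**Lemma 2.** *With at most $3n^2/\omega^2$ calls, and with failure probability at most $n^{-20}$, one can find a pair $(y_0,\Gamma_0)$ that fits and satisfies $\|\Gamma_0^{-1/2}\Sigma_K^{1/2}\|_*\le n\omega^6$.*

**Proof:** Maintain a localizer, initially uniform on the ball of radius $2R$, and a matrix $A$, initially $RI$. For the analysis let $\nu$ be uniform on $K$, and put

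$$A_*=\omega^{-4}\Sigma_K^{1/2},\qquad T=(A^{-1}A_*^2A^{-T})^{1/2},\qquad \Phi=D+\operatorname{tr}T-\log\det T.$$

Then $\Phi\ge\frac12\operatorname{tr}T$. Initially $\Phi\le Cn\log(nMR)\le n\omega$.

Repeatedly draw $G$ and query $y=z+AG/2$. After $\omega$ consecutive points in $K^+$, stop with $y_0=z$ and $\Gamma_0=AA^T/4$. The vector $ATG$ has covariance $A_*^2$. By (F2), (F3) and Gaussian concentration, it is almost certain for each draw that

$$ATG\in\tfrac12(K-x_K),\qquad G^TTG\le\tfrac{\omega}{100}\operatorname{tr}T.$$

Suppose $y\notin K^+$. If a cut at $y$ is allowed, make it. Otherwise rescale $g=g(y)$ so that $g\cdot(y-z)=1$. Then $\|g\|_\Sigma\le10$, and $u=A^Tg$ satisfies $u\cdot G=2$. Put $\sigma=g\cdot(y-x_K)\ge0$. By (5), $g\cdot(x-x_K)\le\sigma$ on $K$, so

$$\|Tu\|=\|A_*g\|\le\sigma\omega^{-4},\qquad G^TTu\le\sigma/2.$$

Tilt by $\gamma g$ and replace $A$ by $A(I+X)^{-1}$, with $\gamma$ and $X$ chosen below. We have $\|(I+X)T\|_*\le\frac12\|(I+X)T^{1/2}\|_F^2+\frac12\operatorname{tr}T$. Together with (6), this shows that $\Phi$ changes by at most

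$$\gamma(1-\sigma)+C\gamma^2+\operatorname{tr}(XT)+\tfrac12\operatorname{tr}(XTX^T)-\log\det(I+X).$$

- If $\|u\|\ge\omega^{-3}$, let $\gamma$ be a small absolute constant and $X=2\gamma uu^T/\|u\|^2$. The trace terms total at most $3\gamma\sigma/\omega$.
- If $\|u\|<\omega^{-3}$, let $\gamma=\omega^4/n$ and $X=\gamma uG^T$. Since $\operatorname{tr}T\le2n\omega$, the trace terms total at most $\gamma\sigma/2+\gamma/100$.

In both cases $\det(I+X)=1+2\gamma$, and $\Phi$ falls by at least $\gamma/2$. So there are at most $2n^2/\omega^3$ updates, each preceded by at most $\omega$ calls. At the end $\|\Gamma_0^{-1/2}\Sigma_K^{1/2}\|_*=2\omega^4\operatorname{tr}T\le n\omega^6$. A pair that does not fit passes the stopping test with probability at most $(3/4)^\omega$. A union bound completes the proof. □

From now on $(y_0,\Gamma_0)$ is fixed and has these properties.

**Lemma 3.** *Let $\mu$ be settled, and put $\Gamma_1=\Gamma_0+\Sigma/(400n)$.*

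*(a) For each integer $i\ge1$, at most $2i$ eigenvalues of $\Sigma^{-1/2}\Gamma_0\Sigma^{-1/2}$ are below $(i/n)^4/(n\omega^{14})$.*

*(b) One can write $\Gamma_1^{-1/2}G=G'+G''$, where both terms are centered Gaussian vectors with covariance at most $400n\Sigma^{-1}$, and almost certainly*

$$w(G')\le n\omega^{41},\qquad \|G''\|_\Sigma^2\le Cn^2\omega^{-34}.$$

**Proof:** (a) Use coordinates in which $\Sigma_K=I$, and let $T=(\Sigma/n)^{1/2}$. The quantity $G\cdot TG$ is at most $w(G)$ times the gauge of $K^+-z$ at $TG$. By Cauchy–Schwarz, (8), (F3) and concentration, $\operatorname{tr}T\le Cn\log^2n\le n\omega$. Thus the $i$th singular value of $\Sigma_K^{-1/2}(\Sigma/n)^{1/2}$ is at most $n\omega/i$. That of $\Gamma_0^{-1/2}\Sigma_K^{1/2}$ is at most $n\omega^6/i$. The $2i$th singular value of their product is therefore at most $n^2\omega^7/i^2$, which gives (a).

(b) Since $\Gamma_1\succeq\Gamma_0$, at most $n\omega^{-34}$ singular values of $\Sigma_K^{1/2}\Gamma_1^{-1/2}$ exceed $\omega^{40}$. Let $\Pi$ project onto the corresponding right singular vectors, and put $G''=\Gamma_1^{-1/2}\Pi G$. Then $\|G''\|_\Sigma^2\le400n\|\Pi G\|^2$. The vector $\Sigma_K^{1/2}G'$ has covariance at most $\omega^{80}I$. Both bounds now follow from (F3) and concentration. □

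## 4. Inner iteration

The inner iteration receives a level $\ell$ and searches for a point at which $h:=f-\ell\le0$. We call such a query a *success*. In the analysis we assume

$$\delta/2\le\ell-\min f\le\delta. \tag{10}$$

The parameters are

$$L=\omega^3,\quad s=\omega^{120},\quad \tau=\omega^{-3000},\quad t=\omega^{-2752}/n,\quad \eta=\omega^{-9},\quad J=\lceil n/\omega^6\rceil.$$

The localizer starts uniform on the ball of radius $2R$ and is then settled. For the analysis, $\nu$ is now uniform on the ball of radius $1/M$ about $x^*$, so initially $D\le n\omega$. We run $\lceil100n\omega\tau\rceil$ *epochs* of $1/\tau$ *rounds* each. The total number $N$ of rounds lies in $[100n\omega,200n\omega]$.

### 4.1. The model

We identify an affine function $a$ on $\mathbb R^n$ with the linear form on $\mathbb R^{n+1}$ whose value at $(y,1)$ is $a(y)$. Its slope is $\nabla a$. Within a round, we use coordinates in which $(z,1)$ and the vectors $(\Sigma^{1/2}e_i,0)$ are orthonormal. Thus

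$$\|a\|^2=a(z)^2+\|\nabla a\|_\Sigma^2 .$$

The norm $N_\mu$ is also taken in these coordinates.

Let $z_1,\dots,z_r$ be the means of the localizer at the starts of the rounds of the current epoch, up to the present round. Let $\mathcal A$ be the set of affine functions $a\le h$ with

$$(6-a(y_0))+\tau\sum_{j\le r}(6-a(z_j))\le18. \tag{11}$$

Each bracket is at least $1$, because $h\le5$ on $K^+$. The set $\mathcal A$ is compact, and the constant function $\min h$ satisfies (11) strictly. Our model is the sublinear function

$$\psi(p)=\max_{a\in\mathcal A}a(p),\qquad p\in\mathbb R^{n+1}.$$

It decreases from round to round within an epoch.

We also maintain a point $\hat x\in\mathbb R^{n+1}$ and a covariance $\Gamma$. An epoch starts with $\hat x=(y_0,1)$ and $\Gamma=\omega^{-2}\Gamma_0\oplus0$. Each round starts by setting, in its own coordinates,

$$\hat x\leftarrow\hat x+\tau(z,1),\qquad \Gamma\leftarrow\Gamma+\frac{\tau^2}{\omega^2n}I. \tag{12}$$

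If $(y,\Gamma')$ fits, then $\|\nabla a\|_{\Gamma'}\le2(5-a(y))$. Hence (11) gives

$$\|a\|_\Gamma\le C,\qquad \|a\|\le P\sqrt n\qquad(a\in\mathcal A). \tag{13}$$

By (12) and Lemma 3(a) with $i=\lceil n\tau^{1/3}\rceil$,

$$\|\Gamma^{-1}\|\le nP,\qquad \operatorname{tr}\Gamma^{-1}\le3n^2\omega^2\tau^{-5/3}+n^2\omega^{16}\tau^{-4/3}\le\Theta^2, \tag{14}$$

where $\Theta=n\omega^{2502}$. The point is that $\Theta$ is much smaller than $n/\tau$.

**Lemma 4.** *Suppose that $\psi(\hat x)$ and the modulus of the last coordinate of $\hat x$ are at most $n^3$. Draw $p\sim\mathcal N(\hat x,\Gamma)$, and let $a\in\mathcal A$ be the gradient of $\psi$ at $p$. Almost certainly, for all directions $d$ simultaneously, $a(d)$ can be computed within $n^{-60}\|d\|_{\Gamma^{-1}}$ using $O(\log n)$ calls.*

**Proof:** Put $\hat c=(y_0,1)+\tau\sum_j(z_j,1)$. Its last coordinate $W$ lies in $[1,2]$. Let $\hat h(y,\sigma)=\sigma h(y/\sigma)$ for $\sigma>0$. Lagrange duality for the strictly feasible constraint (11) gives

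$$\psi(p)=\inf_{\lambda}\big\{\hat h(p+\lambda\hat c)+(18-6W)\lambda\big\}, \tag{15}$$

where $\lambda\ge0$ and the last coordinate of $p+\lambda\hat c$ is positive.

The expression in braces is convex in $\lambda$ and has slope at most $18$. Since $h\ge-1$, it is at least $4\lambda-|p_{n+1}|$. So near $\hat x$ the search can be confined to an interval of length $n^4$. Ternary search, followed by evaluation at the right endpoint, computes $\psi$ within $n^{-200}$ in $O(\log n)$ calls.

Now use coordinates in which $\Gamma=I$, and let $\rho=n^{-100}$. By (13), the Gaussian smoothing of $\psi$ has Hessian norm at most $C$. Therefore

$$Q=\sum_i\big(\psi(p+\rho e_i)+\psi(p-\rho e_i)-2\psi(p)\big)$$

has mean at most $Cn\rho^2$. Almost certainly $Q\le n^{32}\rho^2$. The convex function $d\mapsto\psi(p+d)-\psi(p)-a(d)$ is nonnegative. It is at most $Q$ at each $\pm\rho e_i$, and hence on $\{\|d\|_1\le\rho\}$. A difference quotient with step of $\ell_1$-length $\rho$ has the stated accuracy. □

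By (15), every computed value of $\psi$ is positive unless a success has occurred.

For a vector $r$ whose scalar products we can measure, define the unbiased *sketch*

$$S_k(r)=\frac1k\sum_{i\le k}(r\cdot G_i)G_i .$$

Put $\gamma_i=r\cdot G_i/\|r\|$ and $\alpha=\|r\|\|\gamma\|/k$. Given $\gamma$, the sketch is Gaussian with mean $(\|\gamma\|^2/k)r$ and covariance $\alpha^2(I-rr^T/\|r\|^2)$. Add and subtract an independent Gaussian multiple of $r$. For $k\ge\omega$ this gives

$$S_k(r)=r+\alpha G+e,\qquad \alpha\le2\|r\|/\sqrt k,\qquad \|e\|\le\|r\|\sqrt{\omega/k}, \tag{16}$$

where $G$ is independent of $\alpha$ and the bounds are almost certain.

### 4.2. One round

1. *Update.* Add $z$ to (11), apply (12), and evaluate $\psi(\hat x)$.

2. *Null steps.* Repeat the following $J$ times.
   - Draw $p$ as in Lemma 4, with gradient $a$. Compute $b$ with $6-a(z)\le b\le7-a(z)$.
   - Estimate $\|\nabla a\|_\Sigma^2$ by averaging $\omega$ squared Gaussian directional derivatives. If the estimate exceeds $2L^2b^2$, call $a$ *steep* and go to Step 3.
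   - Otherwise store $p$ in the bundle of this round, set $\hat x\leftarrow\hat x-tS_{\lceil\omega b\rceil}(a)$, and evaluate $\psi(\hat x)$.

   If no sample was steep, go to Step 4.

3. *Steep cut.* Put $\xi=S_{\lceil n/\omega^5\rceil}(\nabla a)$. Cut at $y=z+\xi/(10\|\xi\|)$, settle, and end the round.

4. *Aggregation.* Using Lemma 6, search for bundle elements $(a_i,b_i)$, $i=1,\dots,s$, with repetitions allowed, such that $\theta=\sum_ia_i/b_i$ satisfies
$$\|\theta\|\le CL\sqrt s,\qquad N_\mu(\nabla\theta)\le CL\omega. \tag{17}$$
If the search fails, end the round and call it *idle*.

5. *Serious step.* Estimate $\nabla\theta$ by Lemma 7, tilt by $\eta$ times the estimate, and settle.

After each evaluation of $\psi(\hat x)$, we stop if a success has occurred.

We have $1\le b\le P$. Almost certainly, the estimate in Step 2 is correct within a factor $2$. Thus stored samples satisfy $\|a\|\le CLb$, and steep ones satisfy $\|\nabla a\|_\Sigma\ge Lb$. In Step 3, (16) gives $a(y)\ge6-b+Lb/(C\omega^{5/2})\ge6$. Hence $y\notin K^+$, and the cut is allowed.

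A null step has length at most $P/\sqrt n$, so by (13) it changes $\psi(\hat x)$ by at most $P$. An epoch has at most $nP$ null steps. The hypothesis of Lemma 4 therefore holds throughout.

In the analysis, we freeze the process when an almost certain event first fails, and we give the interrupted null or serious step increment zero. An erroneous acceptance during settling freezes the process after that step. The null-step increments and the tilt vectors below have second moments at most $n^{10}$ in the coordinates of the round. By Cauchy–Schwarz, freezing changes their conditional means by at most $n^{-9}$. The errors of Lemma 4 change each sketch by at most $n^{-40}$. Both effects are included in the remainder terms below.

### 4.3. Null steps

For each null step, let $\bar a$ be the conditional expectation of $a\mathbf 1_{\{a\text{ not steep}\}}$ given the past.

**Lemma 5.** *Summed over all null steps, $E\sum\|\bar a\|^2\le CNJ/(s^2\omega)$.*

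**Proof:** We use the potential $F=E\psi(\hat x+\Gamma^{1/2}G)$.

*Changes between rounds.* By (8), $F\le6$ at the start of an epoch. Also by (8), with probability $1-e^{-\omega^2/C}$ the vector $(z,1)+G/(\omega\sqrt n)$ has the form $\sigma(y,1)$ with $0<\sigma\le2$ and $y\in K^+$. Since $\psi$ is sublinear and decreases when (11) is extended, Step 1 raises $F$ by at most $11\tau$.

Until a success, $F\ge\psi(\hat x)\ge-1$. The final null step changes $F$ by at most $P$. So the net decrease of $F$ over all null steps is at most $18\tau N+P$.

*One null step.* Let $q$ be the conditional probability of a steep sample, and put $\beta=E[b\mathbf 1_{\{\text{not steep}\}}]$. Then

$$\beta\le7+\|\bar a\|,\qquad A_1:=E\|a\|\le CL\beta+qP\sqrt n,\qquad \|Ea-\bar a\|\le qP\sqrt n.$$

Condition on a sample that is not steep and on the numbers $\gamma_i$ of its sketch. The sketch is then Gaussian with some mean $m$ and covariance at most $\alpha^2I$, where $\|m\|\le P$ and $\alpha^2\le CL^2b$. By convexity, replacing this covariance by $\alpha^2I$ can only increase the expected new potential.

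For $u\in[0,1]$ let $p_u$ be Gaussian with mean $\hat x-utm$ and covariance $\Gamma_u=\Gamma+ut^2\alpha^2I$. Gaussian integration by parts gives

$$\frac d{du}E\psi(p_u)=-t\,m\cdot E\nabla\psi(p_u)+\frac{t^2\alpha^2}2E\big[\nabla\psi(p_u)\cdot\Gamma_u^{-1}(p_u-Ep_u)\big].$$

By (14), both $\|tm\|_{\Gamma^{-1}}$ and $\|t^2\alpha^2\Gamma^{-1}\|_F$ are at most $P/\sqrt n$. The logarithm of the density ratio of $p_u$ and $p_0$ is therefore a quadratic polynomial of $L^2$ norm at most $P/\sqrt n$ under either law. By the Gaussian tail bound for quadratic polynomials, the ratio is within $P/\sqrt n$ of $1$ outside a set of measure $e^{-\omega/C}$ under both laws. Outside a set of similar measure, (14) also gives $\|\Gamma_u^{-1}(p_u-Ep_u)\|\le2\Theta$.

Using (13) on the exceptional sets, we find that the derivative is at most

$$-t\,m\cdot\bar a+Ct^2\alpha^2\Theta A_1+tP(q\sqrt n+n^{-1/2}).$$

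Integrate over $u$ and average over the sample, taking $m=0$ and $\alpha=0$ for steep samples. Then $Em=\bar a$ and $E\alpha^2\le CL^2\beta$. Since $t\Theta L^3=1/(s^2\omega)$, the expected change of $F$ is at most

$$-\frac t2\|\bar a\|^2+\frac{Ct}{s^2\omega}+tP(q\sqrt n+n^{-1/2}).$$

*Summation.* A round has at most one steep sample, so $E\sum q\le N$. Hence

$$\tfrac12E\sum\|\bar a\|^2\le\frac{18\tau N+P}{t}+\frac{CNJ}{s^2\omega}+PN\sqrt n.$$

The claim follows from $tJ/\tau\ge s^2\omega$ and $P\le n^{1/100}$. □

### 4.4. Serious steps

**Lemma 6.** *Step 4 can be carried out with $P$ calls so that, almost certainly, any output satisfies (17), and there is an output whenever the $J$ bundle elements satisfy $\|\sum a\|\le J/s$.*

**Proof:** Let $m\in[s^2\omega^8,2s^2\omega^8]$ be $s$ times a power of two. Draw $m$ bundle elements independently, with probabilities proportional to $b$. The vectors $a/b$ have norm at most $CL$ and expectation $\sum a/\sum b$. If $\|\sum a\|\le J/s$, their sample mean almost certainly has norm at most $2/s$.

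We show that a suitable subfamily of size $s$ then exists. Given an even number $m'$ of these vectors, pair them, and let $\Pi$ project onto their span. By Markov's inequality, the set

$$\{a:N_\mu(\nabla a)\le4\omega,\ \|\Pi a\|\le2\sqrt{m'}\}$$

has Gaussian measure at least $1/2$. Apply (F5) to the differences within the pairs, divided by $CL$. The signs select one vector from each pair. Passing to the selected half changes the mean by at most $CL/\sqrt{m'}$ in norm, and changes its slope by at most $CL\omega/m'$ in $N_\mu$. Halve until $s$ vectors remain. Summing the two geometric series proves (17).

To find such a subfamily, measure all $m$ vectors along a common set of $P$ Gaussian directions. For a large enough $P$, this almost certainly gives all pairwise scalar products within $1/s^2$. By (16) and Lemma 1, it also gives each slope within $1/s$ in $N_\mu$. These estimates allow us to test every subfamily without further calls, at the cost of enlarging the constant in (17). □

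The next lemma uses the approximate subgradients to remove noise from a sketch.

**Lemma 7.** *With $O(sn\omega^{-16}\log^2n)$ calls one can compute an estimate of $\nabla\theta$ that is unbiased apart from measurement errors and has the form*

$$\nabla\theta+\alpha\Gamma_1^{-1/2}G+e,\qquad \alpha\le C\omega^{17}\sqrt s/n,\qquad \|e\|_\Sigma\le P/\sqrt n,$$

*where the bounds are almost certain.*

**Proof:** Use coordinates with origin $(z+y_0)/2$ and $\Gamma_1=I$. Let

$$V=\{u:u\cdot y\le12\text{ for all }y\in K^+\}.$$

Apply (8) to the two pairs $(y_0,\Gamma_0)$ and $(z,\Sigma/(400n))$. It follows that $E\max_{u\in V}u\cdot G\le C$, so $V$ has radius at most $C$. It also follows that $\max_{u\in V-V}u\cdot G\le\omega$ almost certainly.

Fix a selected element $(a,b)$ and put $v=\nabla a/b$. By (11), $a(y_0)\ge-12$, and so $a(0)\ge-3-b/2$. Since $a\le5$ on $K^+$, we get $v\in V$.

For any $d$ we can find, with $O(\log n)$ calls, a vector $U(d)\in V$ such that

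$$|(U(d)-v)\cdot d|\le2n^{-20}\|d\|. \tag{18}$$

To do so, let $m$ be the measured value of $v\cdot d$. If $|m|\le n^{-20}\|d\|$, take $U(d)=0$. Otherwise query $y=11d/m$. Then $a(y)\ge-3-b/2+10b>6$, so $f(y)>7$. By (5), $g(y)\cdot x<g(y)\cdot y$ for all $x\in K^+$, including $x=0$. Hence $U(d)=11g(y)/(g(y)\cdot y)$ lies in $V$ and satisfies $U(d)\cdot d=m$.

Let $k=\lceil n/\omega^{16}\rceil$. Given an approximation $u\in V$ with error $r=\|v-u\|$, form $\xi=u+S_k(v-u)$. By (16), the scalar product of $\xi-v$ with any element of $V-V$ is at most $C\omega r/\sqrt k+n^{-30}$. Now run

$$u_0=0,\qquad u_{i+1}=\frac{iu_i+U_i}{i+1},\qquad U_i=U(\xi-u_i).$$

Since $u_i-v=(\xi-v)-(\xi-u_i)$, inequality (18) gives $(u_i-v)\cdot(U_i-v)\le C\omega r/\sqrt k+n^{-10}$. Consequently

$$(i+1)^2\|u_{i+1}-v\|^2\le i^2\|u_i-v\|^2+Ci\omega r/\sqrt k+C.$$

Summing over $i<k$ yields

$$\|u_k-v\|^2\le C\omega r/\sqrt k+C/k\le r^2/2+C\omega^2/k.$$

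Start with $u=0$ and repeat this pass $\lceil\log_2n\rceil$ times. The final error is at most $C\omega/\sqrt k$.

After doing this for all $s$ elements, take a fresh estimate $u+S_k(v-u)$ for each, and add them. These estimates are unbiased. By (16), their independent Gaussian parts have coefficients at most $C\omega/k$, and their remainders have norm at most $C\omega^2/k$. Finally use $\Sigma\preceq400n\Gamma_1$. □

The Gaussian noise that remains is too large for Lemma 1 alone. Most of it is harmless, however, because settling returns the mean of the localizer to $K^+$.

**Lemma 8.** *Let $n_c$ be the number of cuts made while settling in a serious step. The conditional expectation of the change of $D$ in that step is at most*

$$-\frac{s}{20\omega^{10}}-\frac14E(n_c-P)_++n^{-8}(1+D).$$

**Proof:** Let $\zeta$ be the tilt vector. By Lemmas 3(b) and 7, $\zeta=\zeta_1+\zeta_2$ with

$$\zeta_1=\eta\alpha G',\qquad \zeta_2=\eta(\nabla\theta+\alpha G''+e).$$

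In the coordinates of the round, $\alpha G'$ and $\alpha G''$ have covariance at most $(P/n)I$. Their $N_\mu$ norms are therefore almost certainly at most $P/\sqrt n$. By (17), $N_\mu(\zeta)\le1$ and $N_\mu(\zeta_2)\le1$. Lemmas 1 and 3 give

$$w(\zeta_1)\le C\eta\omega^{58}\sqrt s=Cs\omega^{-11},\qquad \Lambda(-\zeta_2)\le C\omega\eta^2L^2s=Cs\omega^{-11},$$

and also $\Lambda(-\zeta)\le P$.

On its support, the new localizer $\mu^+$ has density $e^{-\zeta\cdot(x-z)}/Z$ with respect to $\mu$. Thus $D$ changes by $\zeta\cdot(x^*-z)+\log Z$. Both $z$ and the new mean $z^+$ lie in $K^+$. The entropy inequality gives

$$\log Z=-\zeta\cdot(z^+-z)-\mathrm{KL}(\mu^+\|\mu)\le w(\zeta_1)+\Lambda(-\zeta_2)\le Cs\omega^{-11}.$$

We also have $\log Z\le\Lambda(-\zeta)-n_c/4$. Together these bounds imply $\log Z\le Cs\omega^{-11}-(n_c-P)_+/4$.

It remains to bound the linear term. Each $a_i$ is a minorant of $h$, so $a_i(x^*)\le-\delta/2$ by (10). From $b_i\le7-a_i(z)$ and (17) we get $\sum_i1/b_i\ge(s+\theta(z))/7\ge s/8$. Hence

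$$\nabla\theta\cdot(x^*-z)=\theta(x^*)-\theta(z)\le-\frac{s}{16\omega}+CL\sqrt s.$$

The mean of $\zeta$ is $\eta\nabla\theta$, up to an error of norm $O(n^{-9})$. By (7), this error contributes at most $n^{-8}(1+D)$. □

We now return to the original function and scale.

**Theorem 1.** *Let $\Delta>0$ and $MR\ge10\Delta$, and let $f$ be convex on $\mathbb R^n$ and $M$-Lipschitz on the ball of radius $2R$ about $x^1$. There is a randomized procedure with input $(x^1,R,M,\Delta)$ that always stops within*

$$Cn^{2-c}\log^4(nMR/\Delta)$$

*calls. If $\varepsilon\le\Delta$, then with probability at least $1/2$ it queries a point with $f\le f_R+\Delta/\omega$. If $\log(nMR/\Delta)>\sqrt\omega$, it does so with certainty, whatever the value of $\varepsilon$.*

**Proof:** Suppose first that $n$ is below the absolute threshold used above, or that (4) fails. Use Protasov's deterministic method [20]. For $0<\vartheta<1/2$, it minimizes a continuous convex function on a convex body to within $\vartheta$ times its range with $O(n^2\log(n+1)\log(1/\vartheta))$ values. Take $\vartheta=\Delta/(2MR\omega)$. The stated bound holds because either $n$ is bounded or $\omega<\log^2(nMR/\Delta)$.

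Otherwise normalize $f$, apply Lemma 2, and run the inner iteration for each level $\ell=1+j\delta/2$, $1\le j\le4\omega+2$. Cut off Lemma 2 at its stated budget and each inner iteration at $n^2/\omega^2$ calls. Abandon a run if an instruction is undefined, as may happen with invalid input. The total is $O(n^2/\omega)$ calls.

One of the levels satisfies (10). We analyze its run without the cutoff.

Call a cut *counted* unless it is among the first $P$ cuts of a serious step, with $P$ as in Lemma 8. That lemma and $N\le n^2$ show that $ED\le Cn\omega$ after every round. Summing the changes of $D\ge0$ then gives

$$\tfrac14E[\#\text{counted cuts}]+\frac{s}{20\omega^{10}}E[\#\text{serious steps}]\le2n\omega. \tag{19}$$

In particular, the expected number of rounds that end in Step 3 or Step 5 is at most $8n\omega$.

By Lemma 6, an idle round has $\|\sum a\|>J/s$. In each round, the sum of the stored elements differs from $\sum\bar a$ by a martingale with second moment at most $JP$. Markov's inequality, Cauchy–Schwarz and Lemma 5 yield

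$$E[\#\text{idle rounds}]\le\frac sJ\Big(E\sum\|\bar a\|+NP\sqrt J\Big)\le\frac{CN}{\sqrt\omega}.$$

Since $N\ge100n\omega$, the probability of completing all $N$ rounds without stopping is at most $0.08+C/\sqrt\omega$.

We next count calls.

- A null step costs $O(\omega(8+\|\bar a\|)\log n)$ calls in conditional expectation. By Lemma 5, the expected total is $O(NJ\omega\log n)=O(n^2\omega^{-4}\log n)$.
- By (19), the sketches in Step 3 cost $O(n^2\omega^{-4}\log n)$ in expectation.
- By (19) and Lemma 7, the estimates in Step 5 cost $O(n^2\omega^{-5}\log^2n)$ in expectation.
- Settling, aggregation and a possible interrupted step cost at most $nP$ in expectation.

The expected cost is thus at most $n^2/\omega^3$, and the cutoff is reached with probability at most $1/\omega$. The expected number of almost certain events used is at most $n^4$, so freezing has probability at most $n^{-26}$. Together with Lemma 2, these estimates give a success with probability at least $1/2$. □

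## 5. Algorithm and convergence analysis

### 5.1. The algorithm

The cost in Theorem 1 is polylogarithmic in $R$, $M$ and $1/\Delta$, so we can afford to try all scales.

**Algorithm 1.** *Choose $x^1\in\mathbb R^n$ and query it. For $j=1,2,\dots$, perform the following stage.*

1. *List all triples $(R,M,\Delta)$ of powers of two in $[2^{-j},2^j]$ with $MR\ge10\Delta$.*
2. *For each triple, run the procedure of Theorem 1 $j$ times with fresh random numbers.*

*After $k$ calls, let $x^k$ be a queried point of least value, and put $f^k=f(x^k)$.*

### 5.2. Convergence analysis

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every convex $f:\mathbb R^n\to\mathbb R$ and every oracle satisfying (2).*

*(a) In every run of Algorithm 1, $f^k\to\bar f$, and each cluster point of $(x^k)$ minimizes $f$.*

*(b) Let $\varepsilon>0$ and $R\ge1$, and let $M\ge1$ be a Lipschitz constant of $f$ on the ball of radius $4R$ about $x^1$. For every integer*

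$$j\ge7+\log_2(n+R+M+\varepsilon+1/\varepsilon),$$

*with probability at least $1-2^{-j}$,*

$$f^k\le\min_{\|x-x^1\|\le R}f(x)+\frac{\varepsilon}{n^{c}}\qquad\text{for all }k\ge Cn^{2-c}j^9 .$$

**Proof:** (a) Fix a power of two $R$, and a power of two $M$ that is a Lipschitz constant on the ball of radius $2R$. The algorithm eventually runs $(R,M,\Delta)$ for arbitrarily small $\Delta$. The last assertion of Theorem 1 gives $\lim f^k\le f_R$. Now let $R\to\infty$. The statement about cluster points follows by continuity.

(b) Round $R$ and $\varepsilon$ up to powers of two $R'$ and $\Delta$. Round $\max\{M,10\Delta\}$ up to a power of two $M'$. The triple $(R',M',\Delta)$ occurs in stage $j$ and satisfies the hypotheses of Theorem 1. With probability at least $1-2^{-j}$, one of its $j$ runs finds a value at most

$$f_{R'}+\Delta/\omega\le f_R+\varepsilon n^{-c}.$$

The first $j$ stages contain $O(j^5)$ runs, and each makes $O(n^{2-c}j^4)$ calls. □

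### 5.3. The role of the two oracle outputs

Neither output of the oracle suffices for Theorem 2(b).

Suppose first that values are unavailable. Let $0<\varepsilon\le2$ and put

$$\varphi(x)=(|x_1|-1)_+,\qquad f_\pm(x)=\max\{\varphi(x),\ \varepsilon(1\pm x_1)/2\}.$$

Since $\varphi\le f_\pm\le\varphi+\varepsilon$, the subgradients of $\varphi$ satisfy (2) for both functions. Both have minimum zero, but $\max\{f_+,f_-\}\ge\varepsilon/2$ everywhere. So no number of subgradients guarantees an error below $\varepsilon/2$ with probability above $1/2$.

Suppose instead that subgradients are unavailable. By [23], randomized minimization of $2$-Lipschitz convex functions on the unit ball to accuracy $n^{-1/2}$ requires $\Omega(n^2/\log n)$ values. The hard instances there are maxima of linear forms. Adding $4(\|x\|-1)_+$ turns them into equally hard unconstrained problems. For these functions, Theorem 2 with $\varepsilon=n^{c-1/2}$ reaches the same accuracy in $O(n^{2-c}\log^9n)$ calls.

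## 6. Concluding remarks

Our result concerns oracle complexity. The nets in Lemma 1 and the search in Lemma 6 are not efficient, the constants are very large, and we report no numerical tests. We have not optimized $c$. We do not know the best exponent of $n$ for accuracy $\varepsilon/2$, nor whether a deterministic method can achieve an exponent below two.

## References

1. W. Banaszczyk, "Balancing vectors and Gaussian measures of n-dimensional convex bodies," Random Structures and Algorithms, vol. 12, pp. 351–360, 1998.
2. P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: optimal bounds up to polylog," arXiv:2510.20511, 2025.
3. S. Bubeck and R. Eldan, "The entropic barrier: exponential families, log-concave geometry, and self-concordance," Mathematics of Operations Research, vol. 44, pp. 264–276, 2019.
4. W. de Oliveira, C. Sagastizábal, and C. Lemaréchal, "Convex proximal bundle methods in depth: a unified analysis for inexact oracles," Mathematical Programming, vol. 148, pp. 241–277, 2014.
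5. O. Devolder, F. Glineur, and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," Mathematical Programming, vol. 146, pp. 37–75, 2014.
6. R. Eldan and J. Lehec, "Bounding the norm of a log-concave vector via thin-shell estimates," in Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 2116, Springer, 2014.
7. E.G. Gilbert, "An iterative procedure for computing the minimum of a quadratic form on a convex set," SIAM Journal on Control, vol. 4, pp. 61–80, 1966.
8. M. Hintermüller, "A proximal bundle method based on approximate subgradients," Computational Optimization and Applications, vol. 20, pp. 245–266, 2001.
9. P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values," arXiv:2607.13335, 2026.
10. K.C. Kiwiel, "A proximal bundle method with approximate subgradient linearizations," SIAM Journal on Optimization, vol. 16, pp. 1007–1023, 2006.
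11. B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," Geometric and Functional Analysis, vol. 35, 2025.
12. Y.T. Lee, A. Sidford, and S.S. Vempala, "Efficient convex optimization with membership oracles," Conference on Learning Theory, 2018.
13. L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," Random Structures and Algorithms, vol. 30, pp. 307–358, 2007.
14. J. Matoušek, Geometric Discrepancy, Springer: Berlin, 1999.
15. S. Mendelson, E. Milman, and G. Paouris, "Generalized dual Sudakov minoration via dimension-reduction: a program," Studia Mathematica, vol. 244, 2019.
16. E. Milman, "On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies," International Mathematics Research Notices, 2015.
17. Yu. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," Foundations of Computational Mathematics, vol. 17, pp. 527–566, 2017.
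18. M. Obozov, D. Dvinskikh, and A. Gasnikov, "Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body," arXiv:2612.49284.
19. M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288, 2026.
20. V.Yu. Protasov, "Algorithms for approximate calculation of the minimum of a convex function from its values," Mathematical Notes, vol. 59, pp. 69–74, 1996.
21. O. Shamir, "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback," Journal of Machine Learning Research, vol. 18, 2017.
22. P. Yue, L. Yang, C. Fang, and Z. Lin, "Zeroth-order optimization with weak dimension dependency," Conference on Learning Theory, 2023.
23. H. Zhang, C. Zhang, Z. Qi, and Z. Lin, "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization," arXiv:2607.16558, 2026.
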